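# Extensive-Rank Learning in Nonlinear Recurrent Neural Networks: An Exact Theory for Finitely Many Training Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained recurrent networks of finite rank are understood through the overlaps among their connectivity modes. Clark, Marschall, van Meegen, and Litwin-Kumar asked whether such a description survives when the learned rank grows with the number of neurons $N$, and whether the learned structure can be derived from the task. We answer both questions for discrete-time networks with a smooth odd activation, trained by a fixed number of gradient steps on trials of fixed duration. The numbers of inputs, outputs, and trials are all proportional to $N$. First, for arbitrary training data of bounded normalized operator norm, we prove that singular values and mode overlaps determine the limiting single-neuron statistics and four-point function on new trials with Gaussian inputs. Second, for tasks generated from Gaussian matrices, we solve the training dynamics, including repeated use of the same trials. A finite recursion gives the training and test errors, the non-Gaussian currents on training trials, and the singular-value spectrum and overlap moments of the learned weights. As a consequence, a network trained in this regime on a random teacher cannot outperform the best linear filter.

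## I. Introduction

When a recurrent network is trained on a simple task, the learned part of its connectivity often has small rank. Its computation can then be read off from the overlaps among a few left and right modes [2]. Networks trained on large data sets instead have smooth singular-value spectra with many significant components [3].

Clark *et al.* [1] introduced the random-mode model to describe connectivity of extensive rank. They calculated its two- and four-point functions, assuming that the modes are drawn independently across neurons. Learning couples the neurons, and they left two questions about it open. Can overlaps extracted from a trained network support a theory of its dynamics at extensive rank? Can extensive-rank weights, and the activity they produce, be derived from a high-dimensional task? For the second question they proposed a Gibbs ensemble. We treat gradient descent.

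### A. Relating tasks, connectivity, and activity analytically

Exact theories of learning usually keep something finite-dimensional. Infinite-width theories fix the number of examples [4], while theories with extensively many examples fix the number of hidden units [5]. With all dimensions proportional, solutions are known for linear networks [6] and for a gradient step dominated by a rank-one term [7]. Recent Bayesian theories of recurrent learning also describe learned structure of finite rank [8].

For untrained weights, Gaussian equivalence replaces a nonlinear layer by a linear one plus independent noise [9]. After one gradient step, however, the weights contain that noise, and they act on it again when the data are reused.

We prove two results for this situation. Both concern odd nonlinearities, fixed numbers of time steps and training steps, and dimensions proportional to $N$.

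1. **Singular values and overlaps suffice (Sec. III).** After stable training, defined in Sec. II, a network has the same limiting statistics as a random rotation of itself on new Gaussian trials. Stable training includes gradient descent on arbitrary data of bounded normalized norm.
2. **They can be computed from the task (Sec. IV).** For tasks generated from Gaussian matrices, a closed recursion gives the limit of the whole training process. To our knowledge, this is the first such solution for a nonlinear network with extensive-rank updates and reused data.

The first result uses a universality theorem for delocalized matrices [10]; see also Ref. [11]. What we add is that learning preserves the hypotheses of that theorem, together with a way to obtain the four-point function from it. The second result uses a diagram expansion. It builds on Gaussian limits of graph polynomials [12], separator counting for graph matrices [13], and the free Wick formula [14]. Proofs are in the appendices.

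## II. Network model and training

### A. Recurrent network and gradient descent

We consider the network

$$x(t+1)=(1-\delta)x(t)+\delta\,[J\phi(x(t))+Uu(t)],\qquad y(t)=V^T\phi(x(t)),\tag{1}$$

up to a fixed time $T$. The activation $\phi$ is odd, and $\phi'$ is bounded and Lipschitz, as for $\tanh$ and $\mathrm{erf}$. The initial state is zero or standard Gaussian. The initial weights are independent centered Gaussians of variance proportional to $1/N$.

Place the $M$ training trials side by side and divide by $\sqrt N$. This gives matrices $X(t)$, $I(t)$, and $Y^*(t)$ of states, inputs, and targets. For matrices of equal shape, write

$$f[X_1,\dots,X_k]_{ij}=N^{-1/2}f\big(\sqrt N X_{1,ij},\dots,\sqrt N X_{k,ij}\big).$$

Let $\Phi(t)=\phi[X(t)]$ and $E(t)=V^T\Phi(t)-Y^*(t)$. Gradient descent on $\frac12\sum_t\|E(t)\|_F^2$ is

$$\begin{gathered}
\Delta(t)=(1-\delta)\Delta(t+1)+\psi\big[X(t),\ \delta J^T\Delta(t+1)+VE(t)\big],\\
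J\leftarrow J-\gamma\delta\sum_t\Delta(t+1)\Phi(t)^T,\qquad
U\leftarrow U-\gamma\delta\sum_t\Delta(t+1)I(t)^T,\\
V\leftarrow V-\gamma\sum_t\Phi(t)E(t)^T,
\end{gathered}\tag{2}$$

where $\psi(x,e)=\phi'(x)e$ and $\Delta(T+1)=0$. The learning rate $\gamma$ is independent of $N$. Each step adds order $N$ outer products to $J$, on the same overall scale as $J$ itself.

### B. Matrix programs

Fix finitely many disjoint index sets, such as neurons, inputs, outputs, and trials. Set $a$ has size $(\alpha_a+o(1))N$, with $0<\alpha_a<\infty$. A matrix has *type* $(a,b)$ if $a$ indexes its rows and $b$ its columns.

A *program* starts from finitely many initial matrices and the identities. It applies a finite, $N$-independent list of the following operations:

- linear combinations, transposes, and products of matching types;
- entrywise operations $f[X_1,\dots,X_k]$ on matrices of a common type $(a,b)$, with $a\ne b$.

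Each $f$ satisfies $f(-x)=-f(x)$ and $|f(x)-f(x')|\le C(1+|x|+|x'|)^C|x-x'|$.

The term follows Yang [4], whose nonlinearities act on finitely many vectors. Any fixed number of steps of Eq. (2) is a program. Weight decay, momentum, Gaussian gradient noise, and a fixed number of minibatches can be included.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. A *word* is a product of matrices and their transposes, and a *polynomial* is a linear combination of words.

### C. Stable training

A tuple of random matrices is *concentrated* if

$$\mathbb P(|F-\mathbb EF|>r)\le Ce^{-cNr^2}$$

for every real function $F$ of the tuple that is 1-Lipschitz in Frobenius norm. Examples are constants, Gaussian matrices of variance $1/N$, Haar matrices in $SO(N)$, and densities proportional to $e^{-NH}$ with $H$ uniformly strongly convex [15]. Concentration is preserved by Lipschitz maps and by joining two independent tuples.

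An index set is *symmetric* if permuting its elements and flipping their signs, in all initial matrices at once, preserves their joint law. We call a program **stable** if:

1. its initial matrices are concentrated, and their expectations have bounded operator norm;
2. the neuron set is symmetric, and every entrywise operation involves at least one symmetric set.

Equation (2) is stable for any deterministic $I(t)$ and $Y^*(t)$ of bounded operator norm, because the data carry no neuron index. The output of a Lipschitz training algorithm, or a sample from a strongly log-concave Gibbs ensemble, can itself serve as an initial matrix, provided it has bounded mean and the neuron symmetry.

A program is **Gaussian** if its initial matrices are independent, each with i.i.d. centered Gaussian entries of variance proportional to $1/N$. Gaussian programs are stable. They include Eq. (2) with white Gaussian inputs and either Gaussian targets or targets from a random teacher network.

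## III. From connectivity to activity

### A. Dynamics on new trials

Let $A_0,\dots,A_n$ be neuron-by-neuron matrices of a stable program. Suppose that $\mathbb E\operatorname{tr}w(A)\to\tau(w)$ for every word $w$. This always holds along a subsequence, and the traces are self-averaging (Appendix A). Consider

$$s(t)=F_t\big(h(0),\dots,h(t-1),\omega\big),\qquad h(t)=A_t\,s(t).\tag{3}$$

Here $F_t$ acts on each neuron separately and is continuously differentiable with bounded gradient. Each neuron has an independent standard Gaussian vector $\omega_i\in\mathbb R^d$, independent of training. Spontaneous activity in Eq. (1) is the case $A_t=J$.

Equation (3) also covers centered, jointly Gaussian test inputs and targets whose covariance has bounded norm. Write $u(t)=H_tg$ and $y^*(t)=H_t^*g$, with $g$ standard Gaussian in $\mathbb R^m$ and $m<dN$. Cut the first $m$ rows of a Haar matrix in $SO(dN)$ into $m\times N$ blocks $O_k$. We may then take $g=\sum_kO_k\omega_k$. The matrices $UH_tO_k$, $VH_t^*O_k$, and $VV^T$ come from a stable program. They supply the input currents and the test error, with $t$ in Eq. (3) now counting matrix multiplications.

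Collective activity is described by the covariance across trials at fixed weights, and by its four-point function:

$$\mathbf C(t,u)=\mathbb E_\omega\,s(t)s(u)^T,\qquad \Psi(t,u;t',u')=\operatorname{tr}\mathbf C(t,u)\mathbf C(t',u')^T.$$

### B. Solution

The single-site process has a centered Gaussian field $\eta$, independent of $\omega$, and a lower-triangular self-coupling $R$:

$$s_t=F_t(h_0,\dots,h_{t-1},\omega),\qquad h=\eta+Rs,\qquad S_{tu}=\mathbb E\frac{\partial s_t}{\partial\eta_u},\qquad \zeta=s-S\eta.\tag{4}$$

With $A=\operatorname{diag}(A_0,\dots,A_n)$, define

$$P=[1-S(A-R)]^{-1},\qquad K=(A-R)P.$$

These are triangular arrays of polynomials in the $A_t$. The process is closed by

$$\tau(K_{tu})=0,\qquad \mathbb E\,\eta_t\eta_u=\sum_{t',u'}\tau(K_{tt'}K_{uu'}^T)\,\mathbb E\,\zeta_{t'}\zeta_{u'}.\tag{5}$$

These equations are solved forward in time. The past determines $s_t$, row $t$ of $S$, and $\zeta_t$. Next, $K_{tu}+R_{tu}$ involves only entries of $R$ with lag smaller than $t-u$, so the first equation determines row $t$ of $R$. The second equation, whose right side is a Gram matrix, then extends $\eta$ to time $t$.

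**Theorem 1.** *Consider Eq. (3) for a stable program, under the assumptions of Sec. III A. The following limits hold in probability as $N\to\infty$.*

*(a) The empirical distribution over neurons of $(\omega,h,s)$ converges in the Wasserstein distance $W_2$ to the law given by Eqs. (4) and (5).*

*(b) If the $F_t$ are odd, then*

$$\frac1N\Big\|\mathbf C(t,u)-\sum_{t',u'}\mathbb E[\zeta_{t'}\zeta_{u'}]\,P_{tt'}P_{uu'}^T\Big\|_F^2\to0.\tag{6}$$

*In particular, $\tau$ determines the limits of $\Psi$ and of the eigenvalue distribution of $\mathbf C(t,t)$.*

*(c) These limits are unchanged if every $A_t$ is replaced by $OA_tO^T$, where $O$ is an independent Haar rotation.*

### C. Interpreting the solution

In the basis of its left singular vectors, $J=\sum_aS_au_av_a^T$ has entries $S_a\,v_a^Tu_b$. Every trace of a word in $J$ is therefore a function of its singular values and left-right overlaps. Part (c) says that the trained network $(J,U,V)$ can be replaced by $(OJO^T,OU,OV)$, which keeps these features and discards the neuronal basis.

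When all $A_t=J$, Eq. (5) gives $R=\sum_k\kappa_{k+1}S^k$, where $\kappa_k$ are the free cumulants of $J$. This form is known for rotationally invariant couplings [16]. With $\kappa_k=\alpha\langle(D\rho)^k\rangle$, it is the self-coupling kernel of Ref. [1]. Equation (6) is a finite-time version, for trained networks, of the linear equivalence found for random networks in Ref. [17].

The rotation cannot be replaced by the resampling used at finite rank. Drawing independent Gaussian mode components with the measured overlaps produces $GJG^T$, where $G$ has i.i.d. entries of variance $1/N$. Let $\mathrm{PR}^S=\tau(JJ^T)^2/\tau((JJ^T)^2)$. For $\tau(J)=0$, Wick's theorem gives

$$1/\mathrm{PR}^S(GJG^T)=1/\mathrm{PR}^S(J)+2.$$

Starting from white activity, the resampled network already has the wrong dimension of currents after one step.

## IV. From task to connectivity

### A. The recursion

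For a Gaussian program, we represent each matrix in two ways. The first is a polynomial $p$ in independent Gaussian matrices $Z_1,Z_2,\dots$, called *generators*, whose entries have variances $\sigma_j^2/N$. The limiting trace $\tau(p)$ is a finite sum over noncrossing pairings [14]. The second is a scalar random variable $x[p]$ that describes a typical entry.

At the start, the generators are the initial matrices. Each has an independent scalar partner $z_j\sim\mathcal N(0,\sigma_j^2)$, which it shares with its transpose. Linear combinations, products, and transposes act directly on the polynomials.

For $p$ of type $(a,b)$, with $a\neq b$, project onto the generators and transposed generators of that type, using the inner product $\tau(pq^T)$. Write

$$p=\sum_jc_jZ_j+p^\perp,\qquad x[p]=\sum_jc_jz_j+\eta[p^\perp].\tag{7}$$

The variables $\eta[p^\perp]$ are centered, jointly Gaussian, and independent of the *initial* $z_j$, with

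$$\mathbb E\,\eta[p^\perp]\eta[q^\perp]=\frac{\tau\big(p^\perp(q^\perp)^T\big)}{\alpha_a\alpha_b}.\tag{8}$$

At an entrywise operation $f[p_1,\dots,p_k]$, form the scalar $f(x[p_1],\dots,x[p_k])$. Regress it linearly on the $z_j$ of this type and on all $\eta[q^\perp]$ of this type used so far, including in the present operation. The fitted part is $x[p]$ for a polynomial $p$. Set

$$z_{\rm new}=f(x[p_1],\dots,x[p_k])-x[p],\qquad \sigma_{\rm new}^2=\mathbb Ez_{\rm new}^2.\tag{9}$$

The output of the operation is represented by $p+Z_{\rm new}$, where $Z_{\rm new}$ is a new independent generator.

### B. Solution of the training dynamics

**Theorem 2.** *For every Gaussian program, the following limits hold in probability as $N\to\infty$.*

*(a) The normalized trace of any word of square type $(a,a)$ in the matrices of the program converges to $\tau$ of the same word in their polynomials.*

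*(b) Let $X_1,\dots,X_k$ be matrices of type $(a,b)$, with $a\ne b$, represented by $p_1,\dots,p_k$. The empirical distribution of $\sqrt N(X_{1,ij},\dots,X_{k,ij})$ over all pairs $(i,j)$ converges in $W_2$ to the law of $(x[p_1],\dots,x[p_k])$.*

Applied to Eq. (2), part (a) gives the training error, singular-value distribution, and overlap moments after each step. Part (b) gives the joint law of a neuron's activity and error signal across time and across training steps. Adding an index set of new trials gives the test error. Part (a) also supplies the traces from which Theorem 1 computes the spontaneous activity and its dimension.

Each residual has two roles. Inside a trace, it acts as an independent Gaussian matrix. At a single site, it remains a nonlinear function of earlier currents. The second role is how the theory records the reuse of data.

### C. An example

Let $\Xi$ be an $N\times M$ matrix of Gaussian patterns with entry variance $1/N$, and let $M/N\to\alpha$. Let $J_0$ have entry variance $g^2/N$. One step of the delta rule for holding these patterns is

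$$J_1=J_0+\gamma\big(\Xi-\phi[J_0\Xi]\big)\Xi^T.$$

The entry of $J_0\Xi$ is $\eta\sim\mathcal N(0,g^2)$. Equation (9) gives $z=\phi(\eta)-\beta\eta$, with $\beta=\mathbb E\phi'(\eta)$ and $\sigma^2=\mathbb Ez^2$. Thus $J_1$ is represented by

$$J_0(1-\gamma\beta\,\Xi\Xi^T)+\gamma(\Xi-Z)\Xi^T.$$

The second term is a random-mode model with strengths $D=\gamma\sqrt{1+\sigma^2}$ and overlaps $\rho=(1+\sigma^2)^{-1/2}$. The first shows that learning also filters the initial couplings through the data covariance.

By Eq. (7), the current $J_1\Xi$ on the training patterns has entry

$$\gamma(1+\alpha)\xi+(1-\alpha\beta\gamma)\eta-\gamma\phi(\eta)+\gamma\sqrt{\alpha\,(1+\mathbb E\phi(\eta)^2)}\;\xi',$$

where $\xi$ and $\xi'$ are independent standard Gaussians, independent of $\eta$. For nonlinear $\phi$ and small $\gamma>0$, the part depending on $\eta$ is increasing and nonlinear, hence non-Gaussian. By Cramér's decomposition theorem, so is the sum. In contrast, the rotated current $OJ_1\Xi$ has asymptotically Gaussian entries. The restriction to new trials in Theorem 1 is therefore necessary.

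### D. A limit on generalization

**Corollary 3.** *Let the inputs be white Gaussian. Let the targets come from a teacher of the form (1), with its own population of order $N$ neurons and independent Gaussian weights of variance proportional to $1/N$. For any limiting ratio $M/N\in(0,\infty)$ and any fixed number of steps of Eq. (2), the limiting test error is at least that of some linear map of the input sequence. This map may depend on the teacher.*

This holds even when the student could represent the teacher exactly.

## V. Discussion

### A. Random basis property

Reference [1] assumes that modes are embedded in neuronal space at random. Theorem 1 derives the dynamical consequences of this assumption from two features of training: the neurons are treated symmetrically, and the weights are concentrated. The example in Sec. IV C shows what a random embedding loses, namely the nonlinear imprint of individual training trials.

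### B. Longer times and other architectures

We take $N\to\infty$ at fixed trial length and fixed training time. Our covariances are averages over trials, whereas those of Ref. [1] are averages over infinite time. We do not prove that these agree. We also do not treat training to convergence, non-odd activations, or finitely many outputs whose weights have order-one entries. By Corollary 3, learning the nonlinear part of a random teacher requires leaving the regime studied here, for example by letting the number of steps grow with $N$.

## VI. Conclusion

For odd units and finitely many steps of stable training, singular values and overlaps determine finite-time activity on new Gaussian trials, even at extensive rank. For Gaussian tasks, they can be computed from the task by a finite recursion. Together, these results give an exact route from task to connectivity to collective activity in this regime.

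## Appendix A: Regularization of stable programs

For a sequence of random matrices and $p\ge2$, let

$$\|X\|_p=\limsup_{N\to\infty}\big(\mathbb E\operatorname{tr}(XX^T)^{p/2}\big)^{1/p}.$$

These seminorms obey Hölder's inequality. The use of concentration for nonlinear random matrices follows Ref. [18].

**Lemma 4.** *For each matrix $X$ of a stable program and each integer $b\geq2$, there is a matrix $X^{(b)}$ with the following properties. It is bounded in operator norm and is a Lipschitz function of the initial matrices, with constants independent of $N$. It transforms like $X$ under signed permutations of symmetric sets. Finally, $\|X-X^{(b)}\|_p\to0$ as $b\to\infty$, for every $p$.*

*Consequently, $\|X\|_p<\infty$ and traces of words are self-averaging. In a Gaussian program, the rescaled entries of matrices between distinct index sets have bounded moments, and empirical averages of Lipschitz functions of these entries are self-averaging.*

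*Proof.* Let $Y$ be an $L$-Lipschitz function of a concentrated tuple. Applying concentration to $u^TYv$ over $1/4$-nets of the two unit spheres gives

$$\mathbb P\big(\|Y-\mathbb EY\|_{\rm op}>CL\big)\le Ce^{-N}.\tag{A1}$$

The Frobenius projection onto an operator-norm ball is 1-Lipschitz and commutes with signed permutations. Start by projecting each initial matrix onto a large fixed ball.

Suppose that the matrices built so far have norms and Lipschitz constants at most $Cb^m$. Linear combinations and products preserve this property, with a larger $m$.

At an entrywise operation, the arguments have mean zero, because flipping all signs of the symmetric index set negates them. Their rescaled entries are thus sub-Gaussian at scale $Cb^m$. Clip these entries at $\pm b^{m+1}$ before applying $f$, unless $f$ is already Lipschitz. A given entry is clipped with probability at most $Ce^{-cb^2}$. The output has mean zero and a Lipschitz constant polynomial in $b$. Project it onto the ball supplied by Eq. (A1). This defines $X^{(b)}$.

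Let $D_b=X^{(b+1)}-X^{(b)}$, for $b\le\lceil\log N\rceil$. Each operation multiplies earlier Frobenius differences by a polynomial in $b$. Clipping and projection add a mean-square error of at most a polynomial in $b$ times $e^{-cb^2}+e^{-N}$. By induction,

$$\mathbb E\operatorname{tr}D_bD_b^T\le Ce^{-cb^2}.$$

Since $\|D_b\|_{\rm op}\le Cb^m$, such a bound holds for every Schatten moment, with different constants. It is summable in $b$.

At $b=\lceil\log N\rceil$, no clipping or projection occurs outside an event of probability $CN^2e^{-c\log^2N}$. That event is negligible, because every moment of $\|X\|_F$ grows at most polynomially in $N$. Summing the $D_b$ proves the convergence. Self-averaging follows from concentration at fixed $b$.

In a Gaussian program, the entries between distinct index sets are identically distributed. Each entry of $\sqrt ND_b$ then has second moment at most $Ce^{-cb^2}$ and is sub-Gaussian at scale $Cb^m$. Interpolation makes its $L^p$ norms summable in $b$. ∎

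If the program is continued using only Lipschitz nonlinearities, no further clipping is introduced. The regularized continuation then equals the exact continuation of the $X^{(b)}$ outside an event of probability $Ce^{-N}$.

## Appendix B: Proof of Theorem 1

### 1. State evolution

We use the following case of a theorem of Dudeja, Sen, and Lu (Ref. [10], Definition 5 and Theorem 2).

> Let $W_1,\dots,W_k$ be deterministic $N\times N$ matrices of bounded operator norm, with $\operatorname{tr}W_rW_l^T\to\Omega_{rl}$. Suppose that all entries of $W_r$ and of $W_rW_l^T-\operatorname{tr}(W_rW_l^T)1$ are $O(N^{-1/2+\epsilon})$, for every $\epsilon>0$. Let $\Sigma$ be a diagonal matrix of independent uniform signs, independent of $\omega$. For Lipschitz functions $g_r$, define
> $$v_r=\Sigma W_r\Sigma\,g_r(v_1,\dots,v_{r-1},\omega).$$
> Let $\mathsf v_r$ be centered jointly Gaussian scalars, independent of $\omega$, with $\mathbb E\mathsf v_r\mathsf v_l=\Omega_{rl}\mathbb Eg_rg_l$. If $\mathbb E\mathsf v_lg_r=0$ for $l<r$, then the empirical law of $(v,\omega)$ converges in probability, in $W_2$, to that of $(\mathsf v,\omega)$.

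### 2. Two-point functions

First suppose that the tuple $A$ is bounded in norm, concentrated, and invariant in law under conjugation by signed permutations. For any polynomial $w$, invariance gives $\mathbb Ew=(\mathbb E\operatorname{tr}w)1$. Each entry of $w$ is Lipschitz in $A$, so

$$\max_{i,j}|w_{ij}-\delta_{ij}\mathbb E\operatorname{tr}w|\le C\sqrt{\log N/N}\tag{B1}$$

with probability $1-O(N^{-2})$. By Borel–Cantelli, any finite family of matrices $w-\operatorname{tr}w$ almost surely satisfies the quoted hypotheses. Conjugating by $\Sigma$ does not change the law of $A$.

Regard $\zeta_u$ in Eq. (4) as a Lipschitz function of $(\eta_0,\dots,\eta_{u-1},\omega)$. In order of increasing $t$, define the vectors

$$\tilde\zeta(u)=\zeta_u(\tilde\eta,\omega),\qquad v_{tu}=(K_{tu}-\operatorname{tr}K_{tu})\tilde\zeta(u),\qquad \tilde\eta(t)=\sum_{u\le t}v_{tu}.$$

The mean gradient of $\zeta_u$ with respect to $\eta$ is zero. Gaussian integration by parts therefore verifies the orthogonality condition. Hence $(\tilde\eta,\omega)$ converges to the single-site law, with the covariance in Eq. (5).

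Set $\tilde s=\tilde\zeta+S\tilde\eta$ and $\tilde h=\tilde\eta+R\tilde s$. These satisfy the first part of Eq. (3) exactly. Since $\tau(K)=0$, we have $\tilde\eta=K\tilde\zeta+o(\sqrt N)$ in Euclidean norm. The identities $P=1+SK$ and $AP=K+RP$ then give $A\tilde s=\tilde h+o(\sqrt N)$. Induction in $t$ shows that $(s,h)$ is within $o(\sqrt N)$ of $(\tilde s,\tilde h)$. This proves (a) in the bounded case.

Now define $\zeta=P^{-1}s$ for the true trajectory, so that $\zeta=\tilde\zeta+o(\sqrt N)$. Let $Q$ be a further matrix such that $(A,Q)$ is bounded, concentrated, and invariant. Append the iterate $(Q-\operatorname{tr}Q)\tilde\zeta(u)$, passing to a subsequence on which the new traces converge. Its Gaussian limit is uncorrelated with every $\zeta_t$. Thus

$$N^{-1}\zeta(t)^T(Q-\operatorname{tr}Q)\zeta(u)\to0\quad\text{in probability}.\tag{B2}$$

### 3. Four-point functions

Let the $F_t$ be odd, and put $B=\mathbb E_\omega\zeta(t)\zeta(u)^T$. Run $N$ further independent trials and form

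$$Q=\frac1N\sum_{\mu=1}^N\zeta^\mu(t)\zeta^\mu(u)^T,\qquad\text{so that}\qquad\mathbb E[Q\mid A]=B.$$

This is a continuation of the program with Lipschitz nonlinearities. By Appendix A, Eq. (B2) applies to this $Q$, and $\|Q\|_{\rm op}$ has bounded moments. Since $|\zeta(t)|\le C|\omega|$, we may take expectations in Eq. (B2). Averaging over the original trial and then over the $N$ others gives

$$\mathbb E\big[\operatorname{tr}BB^T-(\operatorname{tr}B)^2\big]\to0.$$

Also, $\operatorname{tr}B\to\mathbb E\zeta_t\zeta_u$ by (a). Hence $B$ approaches this multiple of the identity in normalized Frobenius norm. Equation (6) follows from $s=P\zeta$.

### 4. Removing the regularization

The preceding arguments apply to each $A^{(b)}$ from Lemma 4, along a subsequence on which all their traces converge. The limits satisfy $\tau^{(b)}\to\tau$. The solution of Eqs. (4) and (5) depends continuously on finitely many traces. This follows by induction in $t$, because the gradients of the $F_t$ are bounded and continuous.

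Append $N$ new trials to the program, and collect their activities in $N\times N$ matrices $\mathbf S(t)$, divided by $\sqrt N$. Lemma 4 gives $\|\mathbf S-\mathbf S^{(b)}\|_p\to0$, and likewise for the currents.

With $p=2$, exchangeability of the trials shows that the two dynamics are close in mean square on a single trial. This proves (a). The covariance $\mathbf C(t,u)$ is the expectation of $\mathbf S(t)\mathbf S(u)^T$ over the new trials. With $p=4$, Jensen's and Hölder's inequalities give $\|\mathbf C-\mathbf C^{(b)}\|_2\to0$. The polynomials in Eq. (6) converge in the same sense, which proves (b).

Finally, adjoining an independent Haar matrix $O\in SO(N)$ keeps the program stable, and conjugation preserves all traces. This proves (c). ∎

## Appendix C: Diagram expansion

Normalize the initial matrices of a Gaussian program to have entries $g/\sqrt N$, with $g$ standard Gaussian.

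### 1. Diagrams, beads, and strands

A *diagram* $\Gamma$ is a finite multigraph without loops, with distinct left and right roots. Each vertex is assigned an index set. Each edge is directed and marked by an initial matrix of the corresponding type. We require every vertex to lie on a simple path between the roots, ignoring directions. In particular, deleting either root leaves a connected graph. Exchanging the roots gives $\Gamma^T$.

A diagram decomposes in two ways.

- **In series.** Cutting at the non-root vertices that separate the roots writes it uniquely as $\Lambda_1\cdots\Lambda_n$. The pieces have no such vertex and are called *beads*. If $n\ge2$, we call the diagram a *chain*.
- **In parallel.** Each edge joining the two roots is a *strand*. So is each connected component of the non-root vertices, taken with its incident edges and the roots.

Beads and strands are themselves diagrams. **Every chain is a single strand**, because every path between its roots passes through the same separating vertex.

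Let $|\Gamma|$ be the number of vertices. For $i\neq j$, define

$$x_\Gamma(i,j)=N^{-(|\Gamma|-2)/2}\sum\ {:}\prod_eg_e{:}\,.$$

The sum is over injective labelings of the vertices by elements of their index sets, with the roots labeled $i$ and $j$. The colons denote the Wick product. Put $x_\Gamma(i,i)=0$ and $X_\Gamma=N^{-1/2}x_\Gamma$.

Define $\langle\Gamma,\Gamma'\rangle$ as the number of isomorphisms from $\Gamma$ to $\Gamma'$, multiplied by $\prod_v\alpha_v$ over the non-root vertices. Isomorphisms act on vertices and edges and preserve roots, index sets, directions, and marks.

By Wick's theorem, the expectation of a product of Wick products counts the pairings of edges in which partners lie in different factors and carry the same Gaussian variable.

### 2. Moments of entries

**Lemma 5.** *For fixed $i\ne j$, the $x_\Gamma(i,j)$ converge jointly, in law and in moments, to*

$$\mathsf x_\Gamma={:}\prod_{c\ {\rm strand\ of}\ \Gamma}\mathsf x_c{:}\,.$$

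*The strand variables $\mathsf x_c$ are centered and jointly Gaussian, with covariance $\langle c,c'\rangle$.*

*Proof.* Expand a joint moment. Every non-root vertex has an edge, so its label must occur in another factor. The normalization supplies $N^{-1/2}$ per non-root vertex. Hence only labelings in which each non-root label occurs exactly twice survive.

If $v$ and $v'$ share such a label, all edges at $v$ are paired with edges at $v'$, and conversely. Their non-root neighbors are then matched between the same two factors. Continuing along the graph matches the whole strand of $v$ isomorphically with that of $v'$. Edges joining the roots are paired among themselves.

The surviving terms are thus the pairings of strands from different factors, with weights $\langle c,c'\rangle$. This is Wick's formula for the stated limit. It also shows that $x_\Gamma$ differs by $o(1)$ in $L^2$ from the corresponding Wick polynomial in its strands. Gaussian laws are determined by their moments, so convergence in law follows. ∎

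### 3. Moments of traces

Write $\alpha_\Lambda$ for the size ratio of the index set at the right root of $\Lambda$.

**Lemma 6.** *Let $X_{\Gamma_1}\cdots X_{\Gamma_k}$ have type $(a,a)$, and list all its beads in order. Then*

$$\lim_{N\to\infty}\mathbb E\operatorname{tr}X_{\Gamma_1}\cdots X_{\Gamma_k}=\alpha_a\sum_\pi\prod_{(\Lambda,\Lambda')\in\pi}\alpha_\Lambda\langle\Lambda^T,\Lambda'\rangle.\tag{C1}$$

*The sum is over noncrossing pairings of the beads with no pair inside one factor. In each pair, $\Lambda$ precedes $\Lambda'$.*

*Proof.* Fix a labeling and an admissible pairing of edges. Let $i_0$ be the label at which the trace starts. In a given bead, call a label other than $i_0$ *new* if it occurs in no earlier bead, and *final* if it occurs in no later bead. Call all remaining labels, including $i_0$, *persistent*.

*Counting labels.* Every edge has a partner in another bead. So no label is both new and final, and no edge joins a new label to a final one. The left root is not new, and the right root is not final. Every path between the roots therefore contains a persistent label.

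Let $m_\Lambda\ge1$ be the number of persistent labels in $\Lambda$, and let $L$ be the total number of distinct labels. Each label other than $i_0$ is new once and final once, so

$$2(L-1)=\sum_\Lambda(|\Lambda|-m_\Lambda)\le\sum_\Lambda(|\Lambda|-1).$$

The normalization of the trace is $N^{-1-\sum_\Lambda(|\Lambda|-1)/2}$. Thus a term survives only if every $m_\Lambda=1$.

The single persistent vertex lies on all paths between the roots. Since $\Lambda$ is a bead, this vertex is a root. Deleting it leaves a connected graph, so there are two cases. In an *opening* bead, every label except the left root is new. In a *closing* bead, every label except the right root is final.

*Matching beads.* Read the beads in order, and call an edge *pending* if its partner has not yet been read. We claim that the pending edges always form an injectively labeled series of opening beads, possibly empty, leading from $i_0$ to the current label.

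Every edge of an opening bead has a new endpoint. Such a bead therefore extends the series.

Now consider a closing bead, with left label $u$ and right label $r$. Each of its edges has a final endpoint, so it is paired with a pending edge. Conversely, every pending edge at one of its final labels must be paired now. The final labels are connected and include $u$. They therefore form exactly the component of $u$ in the pending graph with $r$ deleted.

This component does not contain $i_0$. Hence $r$ equals $i_0$ or separates $i_0$ from $u$. The closing bead is then the reversal of the entire part of the series between $r$ and $u$. A bead has no separating non-root vertex, so that part is just the last opening bead. Removing it proves the claim.

The beads are thus matched in noncrossing pairs, by isomorphisms that reverse the roots. Injectivity excludes pairs inside one factor.

Conversely, take any such pairing and isomorphisms, and assign fresh labels at each opening bead. Within a factor, all closing beads precede all opening beads, since an opening bead followed by a closing bead would form a pair. The labels within each factor are therefore distinct. Summing over $i_0$ and the fresh labels gives Eq. (C1). ∎

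As a consequence, up to a remainder with $\|\cdot\|_2=0$,

$$X_\Lambda X_{\Lambda_1\cdots\Lambda_n}=X_{\Lambda\Lambda_1\cdots\Lambda_n}+\alpha_\Lambda\langle\Lambda^T,\Lambda_1\rangle X_{\Lambda_2\cdots\Lambda_n},\tag{C2}$$

where the empty series stands for the identity. To see this, multiply by any product of diagram matrices and apply Eq. (C1). On the left, $\Lambda$ is paired either outside $\Lambda_1,\dots,\Lambda_n$ or with $\Lambda_1$. These two cases give the two terms on the right. The remainder is thus asymptotically orthogonal to every such product, and hence to itself.

## Appendix D: Proofs of Theorem 2 and Corollary 3

### 1. Symbols

Equip formal combinations of diagrams of type $(a,b)$ with the inner product

$$\lim_{N\to\infty}\mathbb E\operatorname{tr}X_\Gamma X_{\Gamma'}^T=\alpha_a\alpha_b\langle\Gamma,\Gamma'\rangle.$$

Identify isomorphic diagrams, adjoin the identity when $a=b$, and complete to a Hilbert space. The identity, the beads, and the chains span orthogonal subspaces. Joining beads in series extends continuously to the closed span of the beads, because

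$$\langle\Lambda\Gamma,\Lambda'\Gamma'\rangle=\alpha_\Lambda\langle\Lambda,\Lambda'\rangle\langle\Gamma,\Gamma'\rangle.$$

We say that $X$ has a *symbol* if it is a $\|\cdot\|_2$ limit of finite combinations of diagram matrices and the identity, with coefficients independent of $N$. The symbol is the limit of the formal combinations. Its component along the identity gives $\lim\mathbb E\operatorname{tr}X$.

For $a\ne b$, the map $\Gamma\mapsto\mathsf x_\Gamma$ identifies symbols with scalar random variables and preserves inner products up to the factor $\alpha_a\alpha_b$. By exchangeability of the entries and Lemma 5, the rescaled entries of program matrices with symbols converge jointly in law to these variables.

### 2. Induction along the program

We construct actual matrices $\hat Z_j$ such that every matrix of the program equals its polynomial evaluated at $\hat Z$. The inductive claim has two parts:

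- The symbols of the $\hat Z_j$ and their transposes are mutually orthogonal and lie in the closed span of the beads, with $\langle\cdot,\cdot\rangle$-norms $\sigma_j$.
- For types with $a\neq b$, their scalar variables are the $z_j$ of the recursion, where $\eta[p^\perp]$ is realized as the variable of $p^\perp(\hat Z)$.

Initially the symbols are single edges. The diagonal of a square initial matrix has $\|\cdot\|_2=0$ and can be ignored. Every $\hat Z_j$ will itself be a matrix of a Gaussian program, so Lemma 4 applies to it.

*Polynomials.* Approximate each $\hat Z_j$ in $\|\cdot\|_2$ by finite combinations $\tilde Z_j$ of bead matrices. Equation (C1) and Cauchy–Schwarz give $\|\tilde Z_j\|_r\le C_r\|\tilde Z_j\|_2$ for even $r$. Lemma 4 gives $\|\hat Z_j\|_r<\infty$. By interpolation, the approximation holds in every $\|\cdot\|_r$. Hölder's inequality then shows that $p(\tilde Z)$ approximates $p(\hat Z)$ for every polynomial $p$.

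Apply Eq. (C2) repeatedly and pass to the limit. The symbol of $p(\hat Z)$ is a finite sum of series of generator symbols. Its coefficients depend only on $p$, the size ratios, and the $\sigma_j$. They are therefore the same as for independent Gaussian generators, which is the special case of single edges.

The term of length zero gives

$$\mathbb E\operatorname{tr}p(\hat Z)\to\tau(p).\tag{D1}$$

For $a\ne b$, the terms of length one give the projection $\sum_jc_jZ_j$ in Eq. (7). The symbol of $p^\perp(\hat Z)$ thus lies in the closed span of the chains. Chains are strands, so by Lemma 5 the corresponding variables are jointly Gaussian and independent of the single edges. Equation (D1) gives their covariance (8).

*Entrywise operations.* Let $Y=f[X_1,\dots,X_k]$, where the $X_l$ have variables $x_l$. We show that $Y$ has a symbol, with variable $f(x_1,\dots,x_k)$.

The entry moments in Lemma 4 allow us to replace $f$ by a bounded Lipschitz function, with arbitrarily small $L^2$ error. We can then replace the $X_l$ by finite diagram combinations, again with small error. The limit of the resulting entry is a function of finitely many Gaussian strand variables. It is approximated in $L^2$ by a finite Hermite expansion.

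Every nonconstant term of that expansion is a multiple of some $\mathsf x_\Gamma$, obtained by joining strands in parallel. The constant term is small, because $\mathbb EY=0$. By Lemma 5, the same combination of the $X_\Gamma$ approximates $Y$ in $\|\cdot\|_2$.

*The new generator.* Take $p$ from Eq. (9) and set $\hat Z_{\rm new}=Y-p(\hat Z)$. Its variable is $z_{\rm new}$, which is orthogonal to the earlier $z_j$ of its type by construction.

Let $\mathbf g$ be the Gaussian vector consisting of the initial $z_j$ of this type and the $\eta[q^\perp]$ used so far. By induction, $z_{\rm new}$ is a function of $\mathbf g$. By construction, it is orthogonal to every coordinate of $\mathbf g$. The variable $\mathsf x_\Gamma$ of any chain is jointly Gaussian with $\mathbf g$, so $\mathbb E[\mathsf x_\Gamma\mid\mathbf g]$ is linear in $\mathbf g$. Therefore

$$\mathbb E\,z_{\rm new}\mathsf x_\Gamma=\mathbb E\big[z_{\rm new}\,\mathbb E[\mathsf x_\Gamma\mid\mathbf g]\big]=0.$$

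The new symbol is orthogonal to all chains, so it lies in the closed span of the beads. This completes the induction.

We have identified the limiting expected traces and the limiting joint law of one entry. Lemma 4 turns these into convergence in probability of traces and empirical distributions. The empirical second moments are traces, so the latter convergence holds in $W_2$. This proves Theorem 2. ∎

### 3. Test error

Append an index set of test trials and run both networks on it. Call a generator a *test generator* if its columns are indexed by this set. Every matrix of test activity is represented by $\sum_jp_jZ_j$, where the $Z_j$ are test generators and the $p_j$ contain none. Indeed, multiplication by the weights preserves this form, and so does Eq. (9).

The regression in Eq. (9) stays within one type. Hence the student's output is $L+B$, where $L$ is linear in the test inputs and $B$ uses only test generators whose rows are student neurons. Likewise, the target is $L^*+B^*$, where $B^*$ uses only test generators whose rows are teacher neurons.

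Terms with different test generators are orthogonal under $\tau$. By Theorem 2, the limiting test error at each time is proportional to

$$\|L-L^*\|_2^2+\|B\|_2^2+\|B^*\|_2^2\ \ge\ \|B^*\|_2^2.$$

The right side is the error of the linear map $L^*$. This proves Corollary 3. ∎

## References

[1] D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, Connectivity structure and dynamics of nonlinear recurrent neural networks, arXiv:2409.01969.

[2] F. Mastrogiuseppe and S. Ostojic, Neuron **99**, 609 (2018); A. Dubreuil, A. Valente, M. Beiran, F. Mastrogiuseppe, and S. Ostojic, Nat. Neurosci. **25**, 783 (2022).

[3] C. H. Martin and M. W. Mahoney, Implicit self-regularization in deep neural networks, J. Mach. Learn. Res. **22** (2021).

[4] G. Yang, Tensor programs III, arXiv:2009.10685; G. Yang and E. J. Hu, Tensor programs IV, ICML (2021); B. Bordelon and C. Pehlevan, Self-consistent dynamical field theory of kernel evolution in wide neural networks, NeurIPS (2022).

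[5] M. Celentano, C. Cheng, and A. Montanari, The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572.

[6] B. Bordelon and C. Pehlevan, Deep linear network training dynamics from random initialization, ICML (2025).

[7] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang, High-dimensional asymptotics of feature learning, NeurIPS (2022).

[8] How recurrent networks learn from many patterns: a forward-backward dynamical mean-field theory, arXiv:2612.24853; How learning shapes connectivity in low-rank recurrent neural networks, arXiv:2612.21961.

[9] J. Pennington and P. Worah, Nonlinear random matrix theory for deep learning, NeurIPS (2017); L. Benigni and S. Péché, Eigenvalue distribution of some nonlinear models of random matrices, Electron. J. Probab. **26** (2021); I. Dabo and C. Male, A traffic approach for profiled Pennington–Worah matrices, preprint (2024).

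[10] R. Dudeja, S. Sen, and Y. M. Lu, Spectral universality of regularized linear regression with nearly deterministic sensing matrices, IEEE Trans. Inf. Theory (2024). Numbering refers to arXiv:2208.02753.

[11] T. Wang, X. Zhong, and Z. Fan, Universality of approximate message passing algorithms and tensor networks, Ann. Appl. Probab. **34** (2024).

[12] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997); C. Jones and L. Pesenti, Fourier analysis of iterative algorithms, ICALP (2025).

[13] K. Ahn, D. Medarametla, and A. Potechin, Graph matrices: norm bounds and applications, arXiv:1604.03423; C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, and J. Xu, Sum-of-squares lower bounds for sparse independent set, FOCS (2021).

[14] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[15] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

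[16] M. Opper, B. Çakmak, and O. Winther, J. Phys. A **49**, 114002 (2016).

[17] X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288; D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489.

[18] C. Louart, Z. Liao, and R. Couillet, A random matrix approach to neural networks, Ann. Appl. Probab. **28**, 1190 (2018).
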